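# Lower bounds for computing many marginals from a Bayesian network with additions and multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract** Mining attribute sets that are interesting with respect to a Bayesian network requires the marginals of many overlapping sets. The usual exact methods multiply tables, sum out attributes and reuse the results. We ask how much can be gained by an arbitrary monotone circuit, that is, a fixed sequence of additions and multiplications. When the table entries are independent variables, we prove that it cannot save a single operation over the best sequence of table operations. This holds for every network, all domain sizes and every collection of marginals. If the circuit may use the fact that conditional probabilities sum to one, the bound survives after deleting irrelevant attributes and one value of each domain. We then determine the worst-case monotone cost of $q$ marginals of fixed size $k\ge2$ in a network of $m$ binary attributes and treewidth $w$, for $\log_2 m\le w\le m/5$. It is $\Theta\big(2^w(q+m\min\{q,m^{\lfloor k/2\rfloor}\})\big)$, with or without normalization. Finally, for sets of size at most $k$, passing through supersets saves at most a factor $O(2^k)$ over the best table operations that avoid them, and it can save $\Omega(2^k/\sqrt k)$.

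## 1 Introduction

A pattern miner that uses a Bayesian network as background knowledge compares each candidate attribute set with its distribution in the network. Jaroszewicz, Scheffer and Simovici (2009, Sect. 5.1) observe that this is an unusual inference problem, because the sets are numerous and overlap. Their algorithm ExactInter combines bucket elimination, caching of partial sums, and the computation of supersets from which several marginals can be summed. They measure cost by the number of additions and multiplications. In their experiments, time grows only a little more slowly than the number of marginals.

Each of these devices treats a table as a whole. An algorithm has much more freedom. It may eliminate attributes in an order that depends on the values of other attributes, cache part of a table, or share a sum over half of a domain between two marginals. We study how far the cost can be reduced when all of this is allowed, and obtain three answers.

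First, the extra freedom gives nothing when table entries are independent variables. The smallest circuit of additions and multiplications has exactly the cost of the best sequence of table operations (Theorem 1). For normalized tables we prove a weaker statement, which is tight to leading order for a fixed graph and growing domains (Theorem 2).

Second, we determine the worst-case cost of $q$ marginals of fixed size $k\ge 2$, for $m$ binary attributes and treewidth between $\log_2m$ and $m/5$ (Theorem 3). In the worst case, sharing gains only a constant factor until $q$ reaches $m^{\lfloor k/2\rfloor}$. The cost then stays flat while $q$ grows by a further factor of $m$.

Third, the gain that supersets can bring to optimally chosen table operations is bounded in terms of $k$ alone. We determine its largest value up to a factor $O(\sqrt k)$ (Theorem 4).

These results concern the computation of marginals. They do not cover algorithms that subtract, divide, or exploit special values such as zeros in the tables. Nor do they cover sampling with additive error.

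Section 2 reviews earlier work and Sect. 3 fixes the model. Sections 4–6 present the three answers in turn, and Sect. 7 concludes. The theorems are proved in Appendices A–D.

## 2 Previous work

### 2.1 Computing many marginals

Bucket elimination is described by Dechter (1999). Li and D'Ambrosio (1994) treat the choice of pairwise products for one query as an optimization problem. Join tree propagation gives all single-attribute marginals at a constant multiple of the cost of one pass (Shenoy 1997). So does differentiation of an arithmetic circuit (Darwiche 2003).

For larger sets, the literature concentrates on choosing which tables to store. The superset heuristic of Jaroszewicz et al. (2009) follows the view selection method of Harinarayan et al. (1996). Aslay et al. (2019) select stored tables optimally for a fixed elimination order, and Ciaperoni et al. (2021) study junction trees. Schleich et al. (2019) let different queries use different roots of a join tree. Huang and Wu (2023) obtain all aggregates on $k$ attributes from messages that carry $k-1$ of them. The upper bound in our Theorem 3 is a simple use of these last two ideas; the main work is in the lower bound.

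### 2.2 Lower bounds for monotone circuits

Jerrum and Snir (1982) found the exact number of multiplications needed for several particular polynomials, including iterated matrix products. Komarath et al. (2020) proved that the homomorphism polynomial of a fixed graph of treewidth $w$ has monotone complexity $\Theta(r^{w+1})$ as the common domain size $r$ grows. This is the closest result to our Theorem 1. Fan et al. (2024) determine the exponent of circuit size for sum-product queries under degree constraints. For binary variables and bounded degree, Amarilli et al. (2020) and Korhonen (2021) prove bounds of the form $2^{\Omega(w)}$ in related models.

The general results above concern one query. They leave undetermined a factor that depends on the graph, or a constant in the exponent. For small domains this uncertainty can exceed the whole gain from sharing. We know of no earlier exact characterization for arbitrary structures, domain sizes and collections of queries.

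We borrow two ideas. The first is to bound the fraction of monomials that can pass through a gate, as Jerrum and Snir and Komarath et al. do. The second is to keep only terms of lowest degree, also from Jerrum and Snir. The new step converts the entire circuit into table operations and amortizes their cost so that nothing is lost.

## 3 Definitions and notation

Let $Z=\{A_1,\dots,A_m\}$ be attributes with finite domains, and let $[m]=\{1,\dots,m\}$. For $S\subseteq Z$ write $\|S\|=|\mathrm{Dom}(S)|$, with $\|\emptyset\|=1$. Every attribute has at least two values. If a construction leaves an attribute with one value, we delete that attribute from all scopes.

A *factor* $f_a$ has a *scope* $V_a\subseteq Z$ and one entry $f_a(\mathbf v)$ for each $\mathbf v\in\mathrm{Dom}(V_a)$. All entries are distinct variables. A Bayesian network has the factors $f_i=P_{A_i\mid \mathrm{par}_i}$ for $i\in[m]$. Its *treewidth* is that of its moral graph, in which two attributes are adjacent if they lie in a common scope.

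For a nonempty set $T$ of factors, put $V(T)=\bigcup_{a\in T}V_a$. For $\mathbf y\in\mathrm{Dom}(V(T))$, put
$$\mu_T(\mathbf y)=\prod_{a\in T}f_a(\mathbf y|_{V_a}).$$
This monomial determines both $T$ and $\mathbf y$. For $S\subseteq V(T)$, the *table* $\langle T,S\rangle$ has scope $S$ and entries
$$\langle T,S\rangle(\mathbf s)=\sum_{\mathbf y:\ \mathbf y|_S=\mathbf s}\mu_T(\mathbf y),\qquad \mathbf s\in\mathrm{Dom}(S).$$
The marginal $P^{BN}_I$ of a nonempty attribute set $I$ is $\langle[m],I\rangle$. A *workload* is a set of tables.

**Definition 1** A *plan* starts from the input tables $\langle\{a\},V_a\rangle$ and performs steps of two kinds.

- A *product* forms $\langle T_1\cup T_2,S_1\cup S_2\rangle$ from $\langle T_1,S_1\rangle$ and $\langle T_2,S_2\rangle$, at cost $\|S_1\cup S_2\|$. It is allowed if
$$T_1\cap T_2=\emptyset\quad\text{and}\quad V(T_1)\cap V(T_2)\subseteq S_1\cap S_2.\tag{1}$$
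- A *sum* forms $\langle T,S'\rangle$ from $\langle T,S\rangle$, where $S'\subseteq S$, at cost $\|S\|-\|S'\|$.

Tables may be reused freely. We write $\mathrm{opt}(\mathcal W)$ for the least cost of a plan that forms every table of the workload $\mathcal W$.

These costs count the multiplications and additions made when a step is executed entry by entry. Every run of the marginalization procedure of Jaroszewicz et al. is a plan, whose cost is at most the cost they assign to it.

**Definition 2** A *monotone circuit* is a directed acyclic graph whose sources are entries of factors or nonnegative constants. Every other node is a *gate*, which adds or multiplies two operands. Some nodes are designated as outputs. The *size* is the number of gates.

To obtain a *derivation* of a table in a plan, choose a step that forms it, then earlier steps that form the operands, and so on. We view the result as a binary tree and omit the sums. The leaves are input tables and the internal nodes are products. Each node has the factor set and scope of its table.

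**Lemma 1** *In a derivation, the nodes whose scope contains a given attribute $A$ form a connected subtree.*

*Proof* Suppose that $A$ is in the scope $S_1\cup S_2$ of a product and that $A\in V(T_1)$. Then $A\in S_1$ by (1), so $A$ is in the scope of the corresponding child. By induction, if a node has $A$ in its scope, so does every node on the path down to any leaf that contains $A$. At least one such leaf lies below the node. Finally, (1) puts $A$ in the scope of the lowest common ancestor of any two leaves that contain it. ∎

## 4 Optimality of table operations

### 4.1 Independent entries

A plan gives a circuit whose size is its cost. For the converse, we draw one random assignment to all attributes and keep the gates that contain a monomial consistent with it. Each of these gates is then replaced by an operation on a whole table. A gate that stands for a large table is rarely kept, and the two effects cancel.

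They do not cancel gate by gate. If $r$ entries are added one at a time, the first addition has expected cost $2-2/r$, and each later one has expected cost $1-1/r$. The total is nevertheless $r-1$. Appendix A shows that such excesses are repaid in every circuit.

**Theorem 1** *For every family of factors and every workload $\mathcal W$, the smallest monotone circuit that computes all entries of the tables in $\mathcal W$, as polynomials, has size exactly $\mathrm{opt}(\mathcal W)$. The lower bound holds even if each output is only required to have the same monomials as its entry.*

The theorem does not assume that the factors come from a Bayesian network. It applies equally to Markov networks, to tensor networks, and to the views of a single dense data cube. It also excludes savings from multiplicative approximation.

**Corollary 1** *Let $\eta>0$ and $C\ge1$. Suppose that for every entry $P$ of a table in $\mathcal W$, a monotone circuit has an output $G$ with $P/C\le G\le CP$ whenever all variables lie in $(0,\eta]$. Then its size is at least $\mathrm{opt}(\mathcal W)$.*

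Subtraction cannot be admitted in Theorem 1. In the chain $A\to B\to C$ with domains of size $r$, every plan for $P^{BN}_{AC}$ has a product of cost $r^3$. The algorithm of Strassen (1969) needs only $O(r^{2.81})$ operations.

### 4.2 Normalized tables

Conditional probabilities sum to one, and a circuit may exploit this. Call a monotone circuit *valid* for a collection $\mathcal C$ if it outputs $P_I^{BN}$ for all $I\in\mathcal C$ whenever its inputs are conditional probability tables. Nothing is required on other inputs.

Let $\mathrm{An}(I)$ consist of the factors of the members of $I$ and of their ancestors. The other factors sum out to one, so it suffices to compute
$$\mathcal W_{\mathcal C}=\{\langle \mathrm{An}(I),I\rangle: I\in\mathcal C\}.$$
Let $\mathrm{opt}^-$ denote the optimal cost after one value has been removed from every domain.

**Theorem 2** *The least size $s$ of a valid circuit for $\mathcal C$ satisfies*
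$$\mathrm{opt}^-(\mathcal W_{\mathcal C})\le s\le \mathrm{opt}(\mathcal W_{\mathcal C}).$$
*If every domain has at least $r\ge3$ values, then $s\ge\big(1-\frac{m+1}{r-1}\big)\mathrm{opt}(\mathcal W_{\mathcal C})$.*

For a fixed graph and growing domains, deleting non-ancestors is therefore all that normalization can achieve to leading order. For binary attributes Theorem 2 is weak. The next section gives a tight worst-case bound in that case.

## 5 The cost of many marginals at a given treewidth

With $m$ binary attributes and treewidth $w$, one marginal of fixed size $k$ costs $O(m2^w)$. To share work, we root each query at a node of the join tree where no branch holds more than half of its attributes. Each message then depends on at most $\lfloor k/2\rfloor$ query attributes, and equal messages are computed once. In the worst case no monotone circuit does substantially better.

**Theorem 3** *Fix $k\ge2$. Let $m\ge5k$, $\log_2m\le w\le m/5$ and $1\le q\le\binom mk$ be integers, and put*
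$$B=2^w\big(q+m\min\{q,m^{\lfloor k/2\rfloor}\}\big).$$

*(a) For every network with $m$ binary attributes and treewidth at most $w$, any $q$ marginals of size $k$ are computed by a plan of cost $O(B)$.*

*(b) There are such a network and $q$ attribute sets of size $k$ for which every valid circuit has size $\Omega(B)$.*

*The implied constants depend only on $k$.*

Writing $j=\lfloor k/2\rfloor$, we obtain up to three regimes.

| Number of marginals | Worst-case cost | Gain over separate computations |
|---|---|---|
| $q\le m^j$ | $\Theta(qm2^w)$ | constant |
| $m^j\le q\le m^{j+1}$ | $\Theta(m^{j+1}2^w)$ | $\Theta(q/m^j)$ |
| $q\ge m^{j+1}$ | $\Theta(q2^w)$ | $\Theta(m)$ |

In particular, all marginals of size $k$ together cost $\Theta(m^k2^w)$ in the worst case. An algorithm of cost $O((m+q)2^w)$, which exists for single attributes, is impossible in this model already for pairs.

## 6 The gain from supersets

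Computing a superset means keeping attributes that a given query could already have summed out. To isolate the value of this device, we define plans that never use it.

For a nonempty set $T$ of factors of a Bayesian network, let $\partial T$ be the set of attributes that occur both in a factor of $T$ and in a factor outside $T$. The *message* of $T$ for $I$ is
$$M(T,I)=\langle T,\ \partial T\cup(I\cap V(T))\rangle .$$
It retains only the attributes still needed for $P^{BN}_I$. Note that $M([m],I)=P_I^{BN}$.

**Definition 3** A plan for $\mathcal W=\{\langle[m],I\rangle:I\in\mathcal C\}$ is *superset-free* if every $I\in\mathcal C$ has a derivation in which both operands of every product are messages for $I$.

Such a plan may still cache tables and choose a different order of products for each set.

**Theorem 4** *If all sets in $\mathcal C$ have at most $k$ attributes, some superset-free plan has cost at most $24\cdot2^k\,\mathrm{opt}(\mathcal W)$. For every $k\ge2$ there are a network and a collection of sets of size $k$ for which every superset-free plan has cost at least $\frac{2^k}{8\sqrt k}\,\mathrm{opt}(\mathcal W)$.*

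The cheap plan in the second statement is of the kind proposed by Jaroszewicz et al.: it computes one superset and sums every marginal from it. Their device can thus give a gain that no reordering recovers. Once the orders are chosen optimally, however, the gain is bounded independently of the network and of the number of marginals.

## 7 Conclusions

We have shown that table products and sums, with reuse, attain the exact monotone complexity of any collection of marginals with independent entries. Lower bounds for circuits thereby become combinatorial statements about plans. This gave tight worst-case bounds on sharing in the stated range of treewidth, and nearly tight bounds on the gain from supersets.

Theorem 1 does not say how to find an optimal plan efficiently. We have also not determined the exact size of valid circuits for every network with small domains, or the effect of division.

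## Appendix A: Proof of Theorem 1

Only the lower bound needs proof. Consider a circuit whose outputs have the required monomials. We first describe its nodes and then extract a plan.

### A.1 Every node computes part of a table entry

Remove the nodes that compute zero, replacing a sum with one zero operand by its other operand. Then remove the nodes from which no output can be reached.

There is no cancellation. Following a path from a node $g$ to an output, we therefore find a monomial $\nu$ such that $\nu\mu$ is a monomial of that output for every monomial $\mu$ of $g$. All monomials of the output have the form $\mu_T(\mathbf y)$ for one set $T$. Let $T_g$ be the set of factors of $T$ that do not occur in $\nu$. Then the monomials of $g$ are
$$\{\mu_{T_g}(\mathbf y):\mathbf y\in Y_g\}\quad\text{for some nonempty }Y_g\subseteq\mathrm{Dom}(V(T_g)),$$
unless $T_g=\emptyset$, in which case $g$ is a positive constant.

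It follows that no gate adds a constant to a nonconstant node. Replace each product of a constant and a nonconstant node by the latter, and delete all constant nodes. This changes no set of monomials. From now on $T_g\ne\emptyset$ for all $g$, and every node is an output or an operand of a gate.

Let $S_g$ be the set of attributes of $V(T_g)$ that are constant on $Y_g$. Define the *density*
$$\varphi_g=\frac{|Y_g|}{\|V(T_g)\setminus S_g\|}\in(0,1].$$
A source $f_a(\mathbf v)$ has $T_g=\{a\}$, $S_g=V_a$ and $\varphi_g=1$. An output for an entry of $\langle T,S\rangle$ has $T_g=T$, $S_g=S$ and $\varphi_g=1$, because every attribute has at least two values.

**Lemma 2** *Let $g$ be a gate with operands $b$ and $c$.*

*(i) If $g=b+c$, then $T_g=T_b=T_c$, $Y_g=Y_b\cup Y_c$ and $S_g\subseteq S_b\cap S_c$.*

*(ii) If $g=bc$, then $\langle T_b,S_b\rangle$ and $\langle T_c,S_c\rangle$ satisfy (1), and their product is $\langle T_g,S_g\rangle$. The set $Y_g$ consists of all unions of a member of $Y_b$ and a member of $Y_c$, and $\varphi_g=\varphi_b\varphi_c$.*

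*Proof* Part (i) is immediate. For (ii), take any $\mathbf y\in Y_b$ and $\mathbf z\in Y_c$. Then $\mu_{T_b}(\mathbf y)\mu_{T_c}(\mathbf z)=\mu_{T_g}(\mathbf x)$ for some $\mathbf x$. Hence $T_b$ and $T_c$ partition $T_g$, and $\mathbf y$ and $\mathbf z$ are restrictions of $\mathbf x$. They therefore agree on $V(T_b)\cap V(T_c)$. Since this holds for all pairs, these attributes are constant on both $Y_b$ and $Y_c$. This proves (1) and the description of $Y_g$.

It follows that $S_g=S_b\cup S_c$ and $|Y_g|=|Y_b||Y_c|$. By (1), the set $V(T_g)\setminus S_g$ is the disjoint union of $V(T_b)\setminus S_b$ and $V(T_c)\setminus S_c$. Thus $\varphi_g=\varphi_b\varphi_c$. ∎

### A.2 A random assignment selects a cheap plan

Draw $\mathbf x$ uniformly from $\mathrm{Dom}(Z)$. Call $g$ *active* if $\mathbf x|_{V(T_g)}\in Y_g$. This has probability
$$p_g=\varphi_g/\|S_g\|.\tag{2}$$

We build a plan that forms $\langle T_g,S_g\rangle$ for every active node, in topological order. Sources correspond to input tables.

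- If $g=bc$ is active, both operands are active. We perform the product of Lemma 2(ii).
- If $g=b+c$ is active, at least one operand is active. We sum from the table of $b$ if $b$ is active, and from the table of $c$ otherwise.

For each $\langle T,S\rangle\in\mathcal W$, the output for the entry $\mathbf x|_S$ is active. Hence the plan forms all of $\mathcal W$, for every $\mathbf x$.

Let $e_g$ be the expected cost incurred at gate $g$. We claim that
$$e_g\le\varphi_b+\varphi_c-\varphi_g.\tag{3}$$
For a multiplication, (2) gives $e_g=\varphi_g=\varphi_b\varphi_c$, and (3) follows from $2\varphi_b\varphi_c\le\varphi_b+\varphi_c$. For an addition,
$$e_g=p_b\|S_b\|+(p_g-p_b)\|S_c\|-p_g\|S_g\|,$$
and (3) follows from $p_g-p_b\le p_c$ and (2).

Put $\delta_g=1-\varphi_g\ge0$. Then (3) reads
$$e_g\le1+\delta_g-\delta_b-\delta_c.$$
Sum this over all gates. A gate with $\delta_g>0$ is not an output, so it is an operand of some gate. Its term $\delta_g$ is therefore added once and subtracted at least once. The expected cost of the plan is thus at most the number of gates, and some $\mathbf x$ gives a plan of at most this cost. ∎

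## Appendix B: Proofs of Corollary 1 and Theorem 2

### B.1 Approximation does not reduce the size

Remove the zero nodes, and replace the polynomial at each node by its homogeneous part of lowest degree. At a multiplication this is the product of the lowest parts of the operands. At an addition it is their sum, or one of them. So a circuit with no more gates computes the lowest part $G_0$ of every output $G$.

The entry $P$ approximated by $G$ is homogeneous, say of degree $d$. For a positive vector $\mathbf f$ and all small $t>0$,
$$P(\mathbf f)/C\le t^{-d}G(t\mathbf f)\le CP(\mathbf f).$$
Letting $t\to0$ shows that $G_0$ has degree $d$ and that $P/C\le G_0\le CP$ on positive vectors. By continuity this holds on nonnegative vectors too.

Let $\nu$ be a monomial of $G_0$. Set its variables to one and all others to zero. Then $G_0>0$, so $P>0$, and some monomial $\mu$ of $P$ uses only variables of $\nu$. Since $\mu$ has $d$ distinct variables and $\nu$ has degree $d$, we get $\nu=\mu$.

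Conversely, set the variables of a monomial $\mu$ of $P$ to one and all others to zero. Some monomial of $G_0$ is then nonzero. It is a monomial of $P$, so it equals $\mu$. Thus $G_0$ and $P$ have the same monomials, and Theorem 1 proves Corollary 1. ∎

### B.2 One value absorbs the normalization

The upper bound in Theorem 2 was explained in Sect. 4.2. For the lower bound, choose a value $*$ in each domain and give a valid circuit the following inputs.

- If some parent has value $*$, the child equals $*$ with probability one.
- Otherwise the probabilities of the values other than $*$ are independent variables in $(0,\eta]$. The probability of $*$ is one minus their sum. We call it a *slack entry*.

For small $\eta$, all slack entries lie in $[\frac12,1]$. The variables form the factors of the network with reduced domains. If no member of $I$ equals $*$, then with probability one no ancestor does. Hence, for $\mathbf i$ free of $*$, the output $P_I^{BN}(\mathbf i)$ equals the entry $\langle\mathrm{An}(I),I\rangle(\mathbf i)$ over the reduced domains.

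Now replace every slack entry by the constant 1. The result is a monotone circuit in the variables. The original outputs are polynomials with nonnegative coefficients, of degree at most some $d$, so each changes by a factor between $1$ and $2^d$. Corollary 1 gives $s\ge\mathrm{opt}^-(\mathcal W_{\mathcal C})$.

For the last statement, run an optimal plan for the reduced domains on the full domains. Each reduced table has at least a fraction $(1-1/r)^m$ of its full size. A sum that removes at least one attribute costs, over the reduced domains, at least a fraction $1-1/(r-1)$ of the size of its operand. So the reduced cost of every step is at least
$$(1-1/r)^m\Big(1-\frac1{r-1}\Big)\ge1-\frac{m+1}{r-1}$$
times its full cost. ∎

## Appendix C: Proof of Theorem 3

Throughout, $j=\lfloor k/2\rfloor\ge1$.

### C.1 Messages need to carry only half of a query

Take a tree decomposition of the moral graph with bags of size at most $w+1$. For each factor, attach a new leaf with bag $V_i$ to a bag containing $V_i$. Repeatedly delete all other leaves, split nodes of degree above three into copies, and suppress nodes of degree two. The result is a tree decomposition whose leaves are the $m$ factors. Its internal nodes have degree three, and it has $2m-3$ edges.

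Let $T_1,T_2$ be the factor sets of two branches at an internal node. Their messages for $I$ satisfy (1), and one product and one sum give $M(T_1\cup T_2,I)$. Since $\partial T_1\cup\partial T_2$ lies in the bag, this costs at most $2^{w+k+2}$. Combining the result with the third branch gives $P_I^{BN}$ within the same bound. A message at a leaf costs at most $2^{w+1}$.

For each $I$, mark the leaves $f_i$ with $A_i\in I$. Start at any internal node and move into a branch with more than $k/2$ marks for as long as one exists. This walk never reverses or reaches a leaf. It stops at a node where each branch has at most $j$ marks. Compute the messages directed toward that node, and combine them there.

An attribute $A_i\in V(T)\setminus\partial T$ has $i\in T$. So $M(T,I)$ is determined by $T$ and the marks in $T$. Each directed edge therefore carries at most $\min\{q,(m+1)^j\}$ distinct messages. Computing each of them once, and making $q$ final combinations, costs $O(B)$. This proves (a).

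### C.2 The hard network

Let $\ell=\lfloor m/5\rfloor\ge k$ and $h=w-2$. Then $2^h\ge\ell$. Take roots $X_1,\dots,X_{\ell+h}$ and define the *windows*
$$U_i=\{X_{i+1},\dots,X_{i+h}\},\qquad0\le i\le\ell.$$
Add three groups of $\ell$ attributes:

- flags $F_i$, with parents $U_{i-1}\cup U_i$ and, if $i>1$, also $F_{i-1}$;
- left sinks $L_a$, with parents $U_0$;
- right sinks $R_a$, with parents $U_\ell\cup\{F_\ell\}$.

This uses $4\ell+h\le m$ attributes, and the rest are isolated. The scopes of the flags form a path of bags of size at most $w+1$. The scopes of the sinks attach to its ends. Hence the treewidth is at most $w$.

Call a set *split* if it consists of $k-j$ left sinks and $j$ right sinks. Choose $q_1=\min\{q,\binom\ell j\}$ split sets with distinct left parts and distinct right parts. This is possible because $\binom\ell{k-j}\ge\binom\ell j$. Extend them to $q_2=\min\{q,\binom\ell{k-j}\binom\ell j\}$ split sets, and add arbitrary sets to reach $q$. Then
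$$q_1=\Omega(\min\{q,m^j\}),\qquad q_2=\Omega(q).\tag{4}$$

Give a valid circuit the following inputs. All roots are uniform. A flag or right sink is zero whenever its parent flag is zero. In every other row for a flag or sink, the probability of 1 is an independent variable in $(0,\frac12]$, and the probability of 0 is a slack entry.

The variables form *chain factors* $\gamma_i$ with scopes $U_{i-1}\cup U_i$, left sink factors with scope $U_0$, and right sink factors with scope $U_\ell$. For a split set $I$, let $T_I$ consist of all chain factors and the $k$ sink factors of $I$. A right sink can equal 1 only if all flags do. Therefore
$$P_I^{BN}(1,\dots,1)=2^{-\ell-h}\langle T_I,\emptyset\rangle.$$
Replace the slack entries by 1, as in Appendix B.2. By Corollary 1, the circuit is at least as large as the cost of an optimal plan for these $q_2$ tables. Fix such a plan and a derivation of each table.

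### C.3 Every query needs products of its own

**Lemma 3** *The plan costs at least $q_22^h$.*

*Proof* In the derivation for $I$, let $z$ be the lowest common ancestor of the $k$ sink factors. It is a product, and its factor set determines $I$.

Call two factors of $T_I$ adjacent if their scopes contain a common window. This graph is connected. Fixing one child of $z$, we can therefore find adjacent factors, one below that child and one not. The path between them passes through $z$. By Lemma 1 the scope of $z$ contains a window, so $z$ costs at least $2^h$. ∎

**Lemma 4** *The plan costs at least $q_1\ell\,2^h$.*

*Proof* Let $I$ be one of the first $q_1$ sets. In its derivation, let $u$ be the lowest common ancestor of the left sink factors, and $v$ that of the right sink factors. Either may be a leaf. By Lemma 1, the scope of $u$ contains $U_0$ and the scope of $v$ contains $U_\ell$.

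Let $u=z_0,z_1,\dots,z_s=v$ be the path between them. Every $z_t$ is an ancestor of $u$ or of $v$, where a node counts as its own ancestor. Its factor set thus contains the whole left part or the whole right part of $I$. So it occurs in the derivation of no other of the first $q_1$ sets. It suffices to show that the products on this path cost at least $\ell2^h$.

For $1\le i\le\ell$, let $z_{\pi(i)}$ be the path node nearest to the leaf $\gamma_i$. Put $\pi(0)=0$ and $\pi(\ell+1)=s$. By Lemma 1, if $\pi(i)<\pi(i+1)$, then $U_i$ lies in the scope of $z_t$ whenever $\pi(i)\le t\le\pi(i+1)$.

For $0\le t<s$, let $i_t$ be the least $i\ge0$ with $\pi(i+1)>t$. Then $\pi(i_t)\le t<\pi(i_t+1)$, so $U_{i_t}$ lies in the scopes of both $z_t$ and $z_{t+1}$. Put $i_{-1}=0$ and $i_s=\ell$. The differences $\Delta_t=i_t-i_{t-1}$, for $0\le t\le s$, are nonnegative and sum to $\ell$.

The scope of $z_t$ contains $U_{i_{t-1}}\cup U_{i_t}$, which has $h+\min\{h,\Delta_t\}$ attributes. Any leaf on the path is a sink factor and has only $h$ attributes. Hence, if $\Delta_t>0$, the node $z_t$ is a product of cost at least
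$$2^h\min\{2^h,2^{\Delta_t}\}\ge2^h\Delta_t,$$
where we used $\Delta_t\le\ell\le2^h$. Summing over $t$ proves the lemma. ∎

Lemmas 3 and 4, together with (4), prove (b). ∎

## Appendix D: Proof of Theorem 4

### D.1 Supersets can be removed at bounded cost

Assume $m\ge2$, since otherwise there are no products. Take an optimal plan in which every sum removes an attribute, and fix a derivation for each $I\in\mathcal C$.

Consider a node of these derivations, with table $\langle T,S\rangle$. If it is an input table, put $K=S$. If it is a product with factor sets $T_1,T_2$, put $K=\partial T_1\cup\partial T_2$. Lemma 1 gives $\partial T\subseteq K\subseteq S$. It also gives $I\cap V(T)\subseteq S$ for each $I$ that uses the node, because the scope at the root of its derivation contains $I$.

List $S\setminus\partial T$ as $B_1,\dots,B_t$, beginning with the $t_0$ attributes of $S\setminus K$. Define
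$$S_a(I)=S\setminus\big(\{B_1,\dots,B_a\}\setminus I\big),\qquad t_0\le a\le t.$$
For an input table, $\langle T,S_{t_0}(I)\rangle$ is the input itself. For a product, it is the product of $M(T_1,I)$ and $M(T_2,I)$. Its scope determines both operands, since the scope of $M(T_i,I)$ is $\partial T_i\cup\big((S_{t_0}(I)\setminus K)\cap V(T_i)\big)$. In either case $\langle T,S_t(I)\rangle=M(T,I)$.

The new plan visits the nodes in their original order. For each $I$ that uses a node, it forms $\langle T,S_{t_0}(I)\rangle$ and then sums down through $S_{t_0+1}(I),\dots,S_t(I)$. Identical steps are performed once. This plan is superset-free.

Let $N_a$ be the total size of the distinct tables $\langle T,S_a(I)\rangle$ at one node. Each keeps some $i\le k$ of the attributes $B_1,\dots,B_a$, and so has size at most $2^{i-a}\|S\|$. Since $\sum_{a\ge i}\binom ai2^{-a}=2$,
$$\sum_aN_a\le\|S\|\sum_{i=0}^k2^i\sum_{a\ge i}\binom ai2^{-a}<2^{k+2}\|S\|.$$
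The products at this node cost at most $N_{t_0}$. A table at stage $a$ is summed at most once, over $B_{a+1}$, so the sums cost at most $\sum_aN_a$. The node therefore costs at most $2^{k+3}\|S\|$ in the new plan.

It remains to add up $\|S\|$ over the distinct nodes. The products contribute at most $\mathrm{opt}(\mathcal W)$. Every input table is an operand of some step. A product has two operands and costs at least the size of each. A sum has one operand and costs at least half of its size. So the input tables contribute at most $2\,\mathrm{opt}(\mathcal W)$. The new plan costs at most $3\cdot2^{k+3}\,\mathrm{opt}(\mathcal W)$.

### D.2 One superset attains nearly this gain

Let $N=\binom{2k}k$. Take a root $H$ with $N$ values and $2k$ binary children. Let $\mathcal C$ consist of all $N$ sets of $k$ children.

Multiplying the factors into that of $H$, one at a time, costs less than $2N4^k$. Summing out $H$ costs less than $N4^k$. Summing all $N$ marginals from the resulting superset also costs less than $N4^k$. Hence $\mathrm{opt}(\mathcal W)<4N4^k$.

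In a superset-free plan, take the derivation for $I$ given by Definition 3, and consider the lowest common ancestor of the $k$ factors of $I$. Every nonempty proper set of factors has boundary $\{H\}$. So this product has scope exactly $I\cup\{H\}$ and costs $N2^k$. Different sets give different products, and the plan costs at least $N^22^k$. Since $N\ge4^k/(2\sqrt k)$, the ratio of the two costs is at least $2^k/(8\sqrt k)$. ∎
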